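# A Short Proof of the Facet Conditions for Two-Level Lot-Sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $(l,S,V)$ inequalities of Arslan, Richard and Guan for two-level lot-sizing with supplier selection (LSS), assuming positive demands and $T\ge2$ periods. We first give a short proof of their validity conditions. We then give a short proof of their necessary and sufficient facet conditions for two or more plants. The proof moves one demand at a time between two routes, and needs neither lists of affinely independent points nor the dimension of the polytope. The original statement is correct for $l<T$. For $l=T$ it has exceptions, which we determine exactly. Finally, we give a short proof of their convex hull description for two plants and two periods, and extend it to two periods and any number of plants.

## 1 Introduction and literature review

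We consider one customer who is served from $P$ uncapacitated plants over $T$ periods. Production requires a setup, stock may be held at the plants and at the customer, and demand must be met on time. Arslan et al. [2015] call this problem *lot-sizing with supplier selection* (LSS). Their main polyhedral result, Theorem 4.5, determines which valid $(l,S,V)$ inequalities define facets of the convex hull of its solutions. In this paper, we give a simpler proof of that result. We next review the work on which we build.

Barany et al. [1984] introduce the $(l,S)$ inequalities for uncapacitated lot-sizing. Zhang et al. [2012] derive related inequalities for serial multi-echelon systems. Zhao and Klabjan [2012] and Cárdenas-Barrón et al. [2020] treat single-echelon models with several suppliers. Formulations that follow each demand separately go back to Krarup and Bilde [1977], and Rardin and Wolsey [1993] study their projections for fixed-charge networks. The routes used below correspond to the variables of the multi-commodity formulation in Section 3.2 of Arslan et al. [2015].

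The only earlier proof of the facet theorem that we know is the original one. It computes the dimension of the polytope and of its restrictions. It then distinguishes two cases, and in each constructs fifteen families of points and verifies their affine independence. We use instead the standard indirect method [Nemhauser and Wolsey, 1988], with a single family of tight solutions. The simplification comes from one observation: if two routes contribute equally to the inequality and can be exchanged in a tight solution, then they contribute equally to every equation of the face. Applying this to routes that ship immediately ties each shipment coefficient to a production coefficient. Three more routes then determine all of these coefficients.

Our validity proof is a condensed form of the earliest-setup argument of Barany et al. [1984] and Arslan et al. [2015]. The decompositions in our proof that conditions (b) and (c) are necessary are also those of Arslan et al. [2015]. No result of these papers is assumed.

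The original statement needs one correction. When $l=T$, an $(l,S,V)$ inequality may be another facet-defining inequality rewritten by means of the flow equations, and it is then a counterexample. We prove the statement unchanged for $l<T$ and settle the case $l=T$ completely. Theorem numbers and this correction refer to the preprint of December 10, 2015; we have not examined the 2016 journal version.

In Section 2, we describe the formulation. In Section 3, we prove the validity and facet theorems. We conclude in Section 4. The appendix classifies the exceptions for $l=T$ and treats the convex hull for two periods. The proofs in Section 3 do not depend on it.

## 2 Mathematical formulation

Let $\mathcal P=\{1,\dots,P\}$ and $\mathcal T=\{1,\dots,T\}$. Throughout, $T\ge2$ and the demands $d_1,\dots,d_T$ are positive, as in Arslan et al. [2015]. We write $d_{s,t}=\sum_{k=s}^t d_k$, which is zero if $s>t$. The variables $x_{p,t}$, $v_{p,t}$ and $y_{p,t}$ represent production, shipment and setup at plant $p$ in period $t$. The *natural formulation* is

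$$
\begin{aligned}
&\textstyle\sum_{i\le t}x_{p,i}\ge\sum_{i\le t}v_{p,i} &&\forall p\in\mathcal P,\ \forall t<T &&\text{(1a)}\\
&\textstyle\sum_{i\in\mathcal T}x_{p,i}=\sum_{i\in\mathcal T}v_{p,i} &&\forall p\in\mathcal P &&\text{(1b)}\\
&\textstyle\sum_{p\in\mathcal P}\sum_{i\le t}v_{p,i}\ge d_{1,t} &&\forall t<T &&\text{(1c)}\\
&\textstyle\sum_{p\in\mathcal P}\sum_{i\in\mathcal T}v_{p,i}=d_{1,T} && &&\text{(1d)}\\
&x_{p,t}\le d_{t,T}\,y_{p,t} &&\forall p\in\mathcal P,\ \forall t\in\mathcal T &&\text{(1e)}\\
&\textstyle\sum_{p\in\mathcal P}y_{p,1}\ge1 && &&\text{(1f)}\\
&x\ge0,\quad v\ge0,\quad y\le1. && &&\text{(1g)}
\end{aligned}
$$

Let $Q$ be the set of solutions with $y$ binary, and let $Q^I=\operatorname{conv}(Q)$. We also refer to the *production upper bound inequalities*

$$
\sum_{i=t}^j x_{p,i}\le\sum_{i=t}^j v_{p,i}+d_{j+1,T}\sum_{i=t}^j y_{p,i},\qquad p\in\mathcal P,\ 1\le t\le j<T. \tag{2}
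$$

A *setup* is a pair $e=(p,i)$, and it is *open* if $y_e=1$. A *route* $(p,i,j)$, where $i\le j$, produces at plant $p$ in period $i$ and ships in period $j$. It can serve the demand of any period $k\ge j$, which we call demand $k$. A *plan* opens some setups and assigns each demand to a route that can serve it and whose setup is open. Adding up the flows of a plan gives a point of $Q$, which we identify with the plan.

## 3 Polyhedral study of the $(l,S,V)$ inequalities

In this section, we introduce one family of tight plans and use it to derive the validity and facet conditions.

### 3.1 Preliminaries

Fix $l\in\mathcal T$ and let $L=\{1,\dots,l\}$. For each plant $p$, partition $L$ into sets $S^p,\bar S^p,V^p,\bar V^p$. We call the elements of $S^p\cup\bar S^p$ *production indices* of $p$, and those of $V^p\cup\bar V^p$ *shipment indices*. For $i\in\bar V^p$, let $\sigma_p(i)$ be the largest $j$ such that $i,\dots,j$ are all shipment indices. The $(l,S,V)$ inequality is

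$$
\sum_{p\in\mathcal P}\Bigg[\sum_{i\in S^p}x_{p,i}+\sum_{i\in\bar S^p}d_{i,l}\,y_{p,i}+\sum_{i\in V^p}v_{p,i}+\sum_{i\in\bar V^p}\big(v_{p,i}+d_{\sigma_p(i)+1,l}\,y_{p,i}\big)\Bigg]\ge d_{1,l}. \tag{3}
$$

An index $i\in\bar V^p$ with $\sigma_p(i)=l$ can be moved to $V^p$ without changing (3). We therefore adopt the convention of Arslan et al. [2015] that $\sigma_p(i)<l$ for all $i\in\bar V^p$.

A setup $(p,i)$ is *charged* if $i\in\bar S^p\cup\bar V^p$. All other setups, including those with $i>l$, are *free*. We define the *threshold*

$$
\theta_{p,i}=\begin{cases}i-1&\text{if } i\in\bar S^p,\\ \sigma_p(i)&\text{if } i\in\bar V^p,\\ l&\text{if }(p,i)\text{ is free.}\end{cases}
$$

**Observation 3.1.** If $(p,i)$ is charged, then $p$ has a production index that is at least $i$, and the first one is $\theta_{p,i}+1$.

Let $a_{p,\cdot}$ and $b_{p,\cdot}$ be the indicator vectors in $\mathbb R^T$ of $S^p$ and $V^p\cup\bar V^p$, respectively. Let $c_e=d_{\theta_e+1,l}$, which is positive exactly when $e$ is charged. Then (3) reads $g\ge0$, where

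$$
g(x;v;y)=a\cdot x+b\cdot v+c\cdot y-d_{1,l}.
$$

We denote by $F$ the set of points of $Q^I$ where $g=0$. The *weight* of route $(p,i,j)$ is $a_{p,i}+b_{p,j}$. It is the amount that one unit sent along the route contributes to $g$.

Let $q$ be a plant and $e=(p,i)$ a setup such that $e=(q,1)$ or $(q,1)$ is free. The plan $z(q,e)$ opens $(q,1)$, $e$, and the setups $(q,k)$ with $k>l$. It assigns the demands as follows.

| Demand $k$ | Route | Weight |
|---|---|---|
| $k\le\theta_e$ | $(q,1,1)$ | 1 |
| $\theta_e<k\le l$ | $(p,i,\theta_e+1)$ | 0 |
| $k>l$ | $(q,k,k)$ | 0 |

The weight in the first row is correct because $1\in\bar S^q$ would force $e=(q,1)$ and $\theta_e=0$, leaving that row empty. The second row occurs only if $e$ is charged, and Observation 3.1 then applies. No open setup other than $e$ is charged. Hence $g=d_{1,\theta_e}+c_e-d_{1,l}=0$, that is, $z(q,e)\in F$.

We write $z(q)$ for $z(q,(q,1))$. This plan exists for every $q$ and uses plant $q$ only.

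### 3.2 Validity and facet conditions

We start with Theorem 4.4 of Arslan et al. [2015], whose two cases we merge by means of $\theta^*=\max_{q\in\mathcal P}\theta_{q,1}$. Note that $\theta^*=l$ if some setup $(q,1)$ is free.

**Theorem 3.1.** *Inequality (3) is valid for $Q^I$ if and only if there are no plant $p$ and periods $i<j\le\theta^*$ such that $i\in V^p$ and $j$ is a production index of $p$. When it is valid, every point of $F\cap Q$ has at most one open charged setup.*

*Proof.* Assume first that such $p,i,j$ exist, and choose $q$ with $\theta_{q,1}=\theta^*$. In $z(q)$, open the free setup $(p,i)$ and move demand $j$ from its route of weight 1 to the route $(p,i,j)$ of weight 0. The resulting plan has $g=-d_j<0$.

Assume next that they do not exist. Given a point of $Q$, let $e^*$ be an open setup of least threshold, and let $s=\theta_{e^*}$. By (1f), $s\le\theta^*$. Fix a plant $p$, and let $k$ be its last production index not exceeding $s$, or $0$ if there is none.

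Consider $i\le k$ with $i\notin S^p$. By assumption $i\notin V^p$, so $(p,i)$ is charged. Observation 3.1 gives $\theta_{p,i}<k\le s$. This setup is therefore closed, and $x_{p,i}=0$. Since $k+1,\dots,s$ are shipment indices, (1a)–(1b) give

$$
\sum_{i\in\mathcal T}(a_{p,i}x_{p,i}+b_{p,i}v_{p,i})\ \ge\ \sum_{i\le k}x_{p,i}+\sum_{k<i\le s}v_{p,i}\ \ge\ \sum_{i\le s}v_{p,i}.
$$

Summing over $p$ and using (1c)–(1d), we obtain $a\cdot x+b\cdot v\ge d_{1,s}$. As $c_{e^*}=d_{s+1,l}$, it follows that $g\ge\sum_{e\ne e^*}c_ey_e\ge0$. This proves both claims. □

Theorem 3.1 shows in particular that (2) is valid. Indeed, by (1b) and (1d), it is (3) with $l=T$, $\bar V^p=\{t,\dots,j\}$, and all remaining indices of all plants in their sets $S$.

The next two lemmas concern an affine function

$$
h=\alpha\cdot x+\beta\cdot v+\gamma\cdot y-\delta
$$

that vanishes on $F$. In both, we assume that there is a plant $\rho$ for which $(\rho,1)$ is free.

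**Lemma 3.1.** *Let $(p,i,j)$ be a route.*

*(i) If it has weight 1 and $j\le\theta_{p,i}$, then $\alpha_{p,i}+\beta_{p,j}=\alpha_{\rho,1}+\beta_{\rho,1}$.*

*(ii) If it has weight 0 and $l<T$, then $\alpha_{p,i}+\beta_{p,j}=\alpha_{\rho,T}+\beta_{\rho,T}$.*

*Proof.* Consider $z(\rho,(p,i))$, in which $(p,i)$ is open. In case (i), move demand $j$ from $(\rho,1,1)$ to $(p,i,j)$. In case (ii), move demand $T$ from $(\rho,T,T)$ to $(p,i,j)$. Neither $y$ nor $g$ changes, so $h$ vanishes before and after the move. The change in $h$ is a positive demand times the difference between the two sides of the claimed equality. □

**Lemma 3.2.** *If $P\ge2$ and $\alpha=\beta=0$, then $\gamma=0$ and $\delta=0$.*

*Proof.* Let $e=(p,i)$ be free, and choose $q\ne p$. Opening $e$ in $z(q)$ gives another point of $F$, so $\gamma_e=0$. Since $z(\rho)$ opens only free setups, $\delta=0$. Finally, if $e$ is charged, it is the only charged setup open in $z(\rho,e)$, so $\gamma_e=0$. □

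We now prove the main result, Theorem 4.5 of Arslan et al. [2015]. The second sentence of the statement is our correction, and Example 3.1 shows that it cannot be omitted.

**Theorem 3.2.** *Let $P\ge2$, and let (3) be a valid inequality whose face $F$ is not the face defined by (1f). If $l=T$, assume also that $F$ is not the face defined by an inequality (1a), (1e) or (2). Then $F$ is a facet of $Q^I$ if and only if*

*(a) $1\in\bigcup_{p\in\mathcal P}(S^p\cup V^p)$,*

*(b) $l<T$,*

*(c) for each $p\in\mathcal P$, either $V^p=L$ or $\bar S^p\cup\bar V^p\ne\varnothing$.*

*Proof.* Condition (a) says that some setup $(\rho,1)$ is free. When it holds, we let $z^\circ$ be the plan that opens only $(\rho,1)$ and sends all demands along $(\rho,1,1)$. It satisfies $g(z^\circ)=d_{l+1,T}$. We also let $k_p$ be the last production index of $p$, or $0$ if there is none.

*Sufficiency.* Assume (a)–(c). The face $F$ contains $z(\rho)$ but not $z^\circ$. It therefore suffices to show that every affine function $h$ vanishing on $F$ is a linear combination of $g$ and the equations (1b) and (1d).

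We subtract from $h$ multiples of (1b), then of (1d), and then of $g$, so that

$$
\alpha_{p,T}=0\quad\forall p\in\mathcal P,\qquad \beta_{\rho,T}=0,\qquad \alpha_{\rho,1}+\beta_{\rho,1}=0.
$$

The last step is possible, and preserves the first two, because $a_{\rho,1}+b_{\rho,1}=1$ and $g$ has no term in period $T$. Lemma 3.1 now states that

$$
\alpha_{p,i}+\beta_{p,j}=0\quad\text{if }(p,i,j)\text{ has weight 0, or has weight 1 and }j\le\theta_{p,i}. \tag{4}
$$

Every route $(p,i,i)$ qualifies: it has weight 0 if $i\in\bar S^p$ or $i>l$, and otherwise it has weight 1 and $i\le\theta_{p,i}$. Hence $\beta=-\alpha$, and the equality in (4) becomes $\alpha_{p,i}=\alpha_{p,j}$. There are two cases.

- If $i\notin S^p$, then $(p,i,T)$ has weight 0, so $\alpha_{p,i}=\alpha_{p,T}=0$.
- If $i\in S^p$, then (c) provides a charged setup $(p,m)$, and $m\le k_p$ by Observation 3.1. Route $(p,i,k_p)$ has weight 1, with $k_p\le l=\theta_{p,i}$, and route $(p,m,k_p)$ has weight 0. Hence $\alpha_{p,i}=\alpha_{p,k_p}=\alpha_{p,m}$, which is zero by the first case.

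Thus $\alpha=\beta=0$, and Lemma 3.2 gives $h=0$.

*Necessity.* Assume that $F$ is a facet. Any proper face that contains $F$ is then equal to $F$.

If (a) fails, all setups $(p,1)$ are charged. By Theorem 3.1, $F$ lies in the face defined by (1f). That face is proper because $P\ge2$, so it equals $F$, a contradiction.

Hence (a) holds and $\theta^*=l$. Theorem 3.1 and Observation 3.1 give $V^p=\{k_p+1,\dots,l\}$ for every $p$. Let

$$
I_p=\sum_{i\le k_p}(x_{p,i}-v_{p,i}).
$$

This is the slack of (1a) if $0<k_p<T$, and it vanishes on $Q^I$ otherwise.

If (b) fails, substituting (1d) for $d_{1,T}$ shows that, on $Q^I$,

$$
g=\sum_{p:\,0<k_p<T}I_p+\sum_p\sum_{i\in\bar S^p}(d_{i,T}\,y_{p,i}-x_{p,i})+\sum_p\sum_{J}\sum_{i\in J}(v_{p,i}+c_{p,i}y_{p,i}-x_{p,i}), \tag{5}
$$

where $J$ ranges over the maximal intervals of $\bar V^p$. We count one *term* for each $p$ in the first sum, each $(p,i)$ in the second, and each $(p,J)$ in the third. These terms are slacks of (1a), (1e) and (2), respectively, so all of them vanish on $F$. Since $F\ne Q^I$, one of them defines a proper face. That face equals $F$, which we have excluded.

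Finally, suppose that (c) fails for plant $p$. Then $S^p=\{1,\dots,k_p\}$ with $0<k_p\le l<T$. Replacing the partition of this plant by $V^p=L$ gives an inequality $g'\ge0$ that is valid by Theorem 3.1, and $g=g'+I_p$. Hence $F$ lies in the face $I_p=0$. This face is proper, since $I_p>0$ for any plan that uses route $(p,1,T)$. It also contains $z^\circ\notin F$, a contradiction. □

**Example 3.1.** Let $P=2$, $l=T$, $S^1=\{1\}$, $V^1=\{2,\dots,T\}$ and $V^2=L$. Inequality (3) is

$$
x_{1,1}+\sum_{i=2}^Tv_{1,i}+\sum_{i=1}^Tv_{2,i}\ge d_{1,T},
$$

and (1d) turns it into $x_{1,1}\ge v_{1,1}$. It violates (b) and (c). Its face contains points with all setups open, so it is not the face of (1f). Nevertheless, it is a facet, by Proposition 3.1 below and also by Theorem 4.2(i) of Arslan et al. [2015]. The original argument counts (1a) with $t=k_p$ as a facet even when $k_p=T$, and overlooks that (5) may have a single term.

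The following result, proven in Section 5.1, identifies all exceptions. Our proof that (a) is necessary did not use the added hypothesis on $l=T$. The two results together therefore decide every valid inequality (3) whose face is not that of (1f).

**Proposition 3.1.** *Let $P\ge2$ and $l=T$, and let (3) be valid and satisfy (a). Then $F$ is a facet of $Q^I$ if and only if (5) has exactly one term.*

## 4 Conclusion

In this paper, we derive the validity and facet conditions for the $(l,S,V)$ inequalities from one family of tight plans and the exchange of a single route. With positive demands and $P,T\ge2$, the facet conditions of Arslan et al. [2015] hold as stated for $l<T$. For $l=T$, the only exceptions are inequalities equivalent to one of (1a), (1e) and (2). Routes also give a short derivation of the convex hull for two periods and any number of plants, which we present in Section 5.2.

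## 5 Appendix

### 5.1 Proof of Proposition 3.1

**Proposition 3.1.** *Let $P\ge2$ and $l=T$, and let (3) be valid and satisfy (a). Then $F$ is a facet of $Q^I$ if and only if (5) has exactly one term.*

*Proof.* If (5) has no term, then $F=Q^I$. Otherwise, observe that all terms vanish at $z^\circ$, and that each can be made positive as follows.

- For a term of the second or third sum, open one of its setups in $z^\circ$. All other terms remain zero.
- For $I_p$, open $(p,1)$ and move demand $T$ to $(p,1,T)$. The terms of all other plants remain zero.

Each plant has at most one term $I_p$. Any two terms can therefore be named $G$ and $G'$ so that $G=0<G'$ at some plan. Then $F$ is strictly contained in the proper face $G=0$, and is not a facet.

Assume now that there is a single term $G$, belonging to plant $\pi$. The face $F$ is nonempty and proper. Every plant $p\ne\pi$ has $S^p=L$ or $V^p=L$, and we take $\rho\ne\pi$. Let $h$ vanish on $F$. Using (1d) and then (1b), we arrange that $\alpha_{\rho,1}+\beta_{\rho,1}=0$ and that $\beta_{p,T}=0$ for all $p$.

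Let $A$ be $S^p$, $V^p$, or a maximal interval of $\bar V^p$. Lemma 3.1(i) gives $\alpha_{p,i}+\beta_{p,j}=0$ for all $i\le j$ in $A$. Hence $\alpha_{p,\cdot}=-\beta_{p,\cdot}$ is constant on $A$, and the constant is zero if $T\in A$. In particular, $\alpha$ and $\beta$ vanish at all plants other than $\pi$. For plant $\pi$, there are three cases.

- If $G=I_\pi$, then $\alpha_{\pi,\cdot}=-\beta_{\pi,\cdot}$ is constant on $S^\pi$ and zero on $V^\pi$, which contains $T$.
- If $G$ comes from $J=\bar V^\pi$, then $\alpha_{\pi,\cdot}=-\beta_{\pi,\cdot}$ is constant on $J$ and zero on $S^\pi=L\setminus J$, which contains $T$.
- If $G$ comes from $\bar S^\pi=\{t\}$, then $S^\pi=L\setminus\{t\}$, and all routes $(\pi,1,j)$ have the same weight. Moving demand $T$ among them in $z(\pi)$ gives $\beta_{\pi,j}=\beta_{\pi,T}=0$ for all $j$. Hence $\alpha_{\pi,i}=0$ for $i\ne t$.

In each case, subtracting a multiple of $G$ from $h$ yields $\alpha=\beta=0$, and Lemma 3.2 applies. Since $G=g$ on $Q^I$, the face $F$ is a facet. □

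### 5.2 Complete convex hull description for two periods

For $P=2$, the next result is Theorem 7.2 of Arslan et al. [2015], whose proof is a case analysis with 33 perturbation vectors. We instead write a fractional point as the expectation of a random plan. The underlying fact, that facility location with two clients has an integral relaxation, is classical; see Cho et al. [1983]. We derive it by the usual maximal coupling [Lindvall, 1992]. For related constructive convex hull proofs, see Bärmann and Schneider [2021].

**Theorem 5.1.** *For $T=2$ and any $P\ge1$, the polytope $Q^I$ is described by (1a)–(1g) and*

$$
x_{p,1}\le v_{p,1}+d_2\,y_{p,1}\qquad\forall p\in\mathcal P, \tag{6}
$$

$$
\sum_{p\in A}v_{p,1}+d_1\sum_{p\notin A}y_{p,1}\ge d_1\qquad\forall A\subseteq\mathcal P. \tag{7}
$$

*Proof.* Inequality (6) is of the form (2), and (7) is of the form (3) with $l=1$. Both are valid by Theorem 3.1.

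Conversely, let $(x;v;y)$ satisfy the system. We first choose the amount $u_p$ that plant $p$ supplies to demand 1. We require $\sum_pu_p=d_1$ and

$$
\max\{0,\ x_{p,1}-d_2y_{p,1}\}\ \le\ u_p\ \le\ \min\{v_{p,1},\ d_1y_{p,1}\}.
$$

These intervals are nonempty by (1e), (1g) and (6). Their upper ends sum to at least $d_1$ by (7). Let $A$ be the set of plants whose lower end is positive, and let $Y=\sum_{p\in A}y_{p,1}$. By (1b), (1d) and (1e),

$$
\sum_{p\in A}x_{p,1}\le(d_1+d_2)\min\{1,Y\}\le d_1+d_2Y.
$$

The lower ends thus sum to at most $d_1$, and $u$ exists. Note that $u_p\le v_{p,1}\le x_{p,1}$.

Define two probability distributions on setups by

$$
\mu_{p,1}=\frac{u_p}{d_1},\qquad\mu_{p,2}=0,\qquad\nu_{p,1}=\frac{x_{p,1}-u_p}{d_2},\qquad\nu_{p,2}=\frac{x_{p,2}}{d_2}.
$$

Both are bounded above by $y$. Draw setups $e_1$ and $e_2$ with distributions $\mu$ and $\nu$, in such a way that $e_1=e_2=e$ with probability $\min\{\mu_e,\nu_e\}$ for every $e$. To do so, match this common mass and pair the remaining mass arbitrarily.

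Open $e_1$ and $e_2$, and produce demand $k$ at $e_k$ for $k=1,2$. Ship demand 1 in period 1. If $e_2=(p,1)$, ship demand 2 in period 1 with probability $(v_{p,1}-u_p)/(x_{p,1}-u_p)$. In all other cases, ship it in period 2.

The expected production of this plan is $x$, and its expected first-period shipments are the $v_{p,1}$. By (1b), its expected second-period shipments are the $v_{p,2}$. Setup $e$ is open with probability $y'_e=\max\{\mu_e,\nu_e\}\le y_e$. Hence $(x;v;y')\in Q^I$ for some $y'\le y$.

Finally, setting one coordinate $y_e$ to 1 is an affine map that sends $Q$, and therefore $Q^I$, into itself. By convexity, we may raise the coordinates of $y'$ one at a time to those of $y$ without leaving $Q^I$. □
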